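\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,bm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Hessian Structure on Deformed Exponential Family]{Hessian Structure on Deformed Exponential Family: Characterization and Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matsuzoe and Takatsu showed that the $(h,\tau)$-divergence induces a Hessian structure on an $(h,\tau)$-exponential family over a compact space if the integral of $\tau(p)$ does not depend on the density $p$. We determine exactly when this structure is Hessian. If the dimension is at least two and $(h'\circ\tau)''$ has no zeros, the condition is that the integral of $f\tau(p)$ be constant for some nonzero affine function $f$ of the statistic. Over a finite set, a single Hessian family of dimension at least two forces $\tau$ to be affine, provided that $\tau$ and $h'\circ\tau$ are real analytic on $(0,\infty)$, $h'\circ\tau$ is unbounded below and $\tau'$ is monotone near $0$. For $h'\circ\tau=\log$ and $\tau(t)=t^\lambda$ with $\lambda>0$, Hessian families of dimension at least two over compact spaces exist if and only if $\lambda$ is rational. Under a first moment assumption, we also characterize the strong law of large numbers for $(h,\tau)$-dependent random variables on a connected space of infinite measure.
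\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Let $\mu$ be a Radon measure with full support on a topological space $\cX$. For an open interval $I\subset(0,\infty)$, we write $\mathcal{P}_I(\mu)$ for the set of probability densities with values in $I$. Let $\mathcal{G}$ consist of the triples $(h,\tau,I)$ such that $\tau\in C^\infty(I)$, $h\in C^\infty(\tau(I))$, $\tau'>0$ and $h''>0$. For such a triple, set
\[
\ell\coloneqq h'\circ\tau,\qquad s^\star\coloneqq h\circ\tau-\tau\ell .
\]
The \emph{$(h,\tau)$-divergence}, due to Zhang~\cite{Zhang} and Naudts--Zhang~\cite{NZ}, is
\[
D_{h,\tau}(p,p')\coloneqq\int_{\cX}\bigl[h(\tau(p))-h(\tau(p'))-(\tau(p)-\tau(p'))\ell(p')\bigr]d\mu .
\]
An $n$-dimensional \emph{$(h,\tau)$-exponential family} is a statistical model $\cM$ in $\mathcal{P}_I(\mu)$ of the form
\begin{equation}\label{family}
\ell(p(x))=\langle\theta(p),T(x)\rangle-c(x)-\psi(p)\quad\text{for }p\in\cM,\ x\in\cX,
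\end{equation}
where $\theta$ is a global coordinate system, $T\colon\cX\to\R^n$ and $c\colon\cX\to\R$ are continuous, and $\psi$ is smooth. For a function $f$ on $\cX$ and a function $\phi$ on $I$, put
\[
\II_{f\phi}(p)\coloneqq\int_{\cX}f\cdot\phi(p)\,d\mu,\qquad \II_\phi\coloneqq\II_{\one\phi},
\]
where $\one$ is the constant function $1$.

When $\cX$ is compact, $D_{h,\tau}$ is smooth on $\cM\times\cM$. Eguchi's construction~\cite{Eguchi} then provides a Riemannian metric $g=g^{h,\tau}$ and a connection $\nabla=\nabla^{h,\tau}$ through
\begin{equation}\label{met}
g_p(V,W)=-\widetilde V\widehat W D_{h,\tau}\big|_{(p,p)},\qquad
g_p(\nabla_ZV,W)=-\widehat Z\widehat V\widetilde W D_{h,\tau}\big|_{(p,p)} .
\end{equation}
Here $\widetilde V$ and $\widehat V$ denote the vector field $V$ acting on the first and the second variable, respectively. The pair $(g,\nabla)$ is a \emph{Hessian structure} if $\nabla$ is flat and $g$ is locally of the form $\nabla d\Psi$. We say that $D_{h,\tau}$ is \emph{of Bregman type} on $\cM$ if
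\begin{equation}\label{breg}
D_{h,\tau}(p,p')=\Psi(p')-\Psi(p)+\sum_{i=1}^n\bigl(\xi^i(p)-\xi^i(p')\bigr)\frac{\partial\Psi}{\partial\xi^i}(p)
\end{equation}
for a global coordinate system $\xi$ and $\Psi\in C^\infty(\cM)$. In that case \eqref{met} shows that $\xi$ is affine and $g=\nabla d\Psi$, so that $(g,\nabla)$ is a Hessian structure whose canonical divergence is $D_{h,\tau}$.

Matsuzoe and Takatsu~\cite[Theorem~1.3]{MT} proved that if $\cX$ is compact and $\II_\tau$ is constant on $\cM$, then $(g,\nabla)$ is a Hessian structure with potential $-\II_{s^\star}+\psi\II_\tau$. A related statement on the metric alone is \cite[Proposition~2]{NZ}. For $\ell''<0$, the constancy of $\II_\tau$ is also necessary for the particular coordinate system $\theta$ to be affine~\cite[Theorem~5.5(1)]{MT}. This does not decide when $\nabla$ is flat, since another coordinate system may be affine.

We begin with a necessary and sufficient condition. It involves the $(n+1)$-dimensional space
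\[
\cE\coloneqq\operatorname{span}\{\one,T_1,\dots,T_n\}.
\]
Given $f\in\cE\setminus\{0\}$, we extend it to a basis $f_1,\dots,f_n,f$ of $\cE$ and define functions $\xi^1,\dots,\xi^n,\varphi$ on $\cM$ by
\begin{equation}\label{xi}
\ell(p)+c=\sum_{i=1}^n\xi^i(p)f_i-\varphi(p)f .
\end{equation}

\begin{theorem}\label{thmA}
Let $(h,\tau,I)\in\mathcal{G}$ and let $\cM$ be an $(h,\tau)$-exponential family of dimension $n\geq2$. Assume that $\cX$ is compact and $\ell''$ has no zeros in $I$. Then the following conditions are equivalent.
\begin{enumerate}
\item[(i)] $(g,\nabla)$ is a Hessian structure on $\cM$.
\item[(ii)] $\II_{f\tau}$ is constant on $\cM$ for some $f\in\cE\setminus\{0\}$.
\item[(iii)] $D_{h,\tau}$ is of Bregman type on $\cM$.
\end{enumerate}
If they hold, then $f$ is unique up to a scalar, $\xi$ in \eqref{xi} is a global affine coordinate system, and $-\II_{s^\star}+\varphi\II_{f\tau}$ is a global potential.
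\end{theorem}

The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) need no assumption on $n$ or $\ell''$, and their case $f=\one$ is the theorem of Matsuzoe and Takatsu. For arbitrary $n$ and $(h,\tau,I)$, we characterize (i) in Proposition~\ref{curv} and (iii) in Theorem~\ref{general}. There, compactness is replaced by a condition on differentiation under the integral sign.

Condition~(ii) always holds if $\cX$ is compact and $\tau$ is affine, which is essentially the case of the $U$-divergence~\cite{MTKE}. The next theorem shows that, for a wide class of triples, nothing else occurs over a finite set, however $\mu$, $T$ and $c$ are chosen.

\begin{theorem}\label{thmB}
Let $(h,\tau,(0,\infty))\in\mathcal{G}$. Assume that $h$ and $\tau$ are real analytic, $\ell(t)\to-\infty$ as $t\downarrow0$, and $\tau'$ is monotone on $(0,\delta)$ for some $\delta>0$. Let $\cM$ be an $(h,\tau)$-exponential family of dimension $n\geq2$ over a finite set. Then $(g,\nabla)$ is a Hessian structure on $\cM$ if and only if $\tau$ is affine.
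\end{theorem}

For instance, the choice $\ell'(t)=t^{-q}$ and $\tau'(t)=t^{\lambda-1}$ gives the Alpha-Beta divergences of~\cite{CCA}, and Theorem~\ref{thmB} applies for all $q\geq1$ and $\lambda\in\R$. None of the three assumptions on $(h,\tau)$ can be dropped (see Remark~\ref{sharp}).

Finiteness cannot be weakened to compactness either. For $\lambda>0$, consider the pair
\[
h_\lambda(r)\coloneqq\lambda^{-1}(r\log r-r),\qquad\tau_\lambda(t)\coloneqq t^\lambda\quad\text{on }I=(0,\infty)
\]
from \cite[Remark~5.8(2)]{MT}. Since $\ell=\log$, the associated families are the ordinary exponential families.

\begin{theorem}\label{thmC}
Let $n\geq2$ and $\lambda>0$ with $\lambda\neq1$. The $(h_\lambda,\tau_\lambda)$-divergence induces a Hessian structure on some $n$-dimensional exponential family over some compact space if and only if $\lambda$ is rational. For rational $\lambda$, the family can be chosen so that $\II_{\tau_\lambda}$ is not constant.
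\end{theorem}

In particular, the sufficient condition of \cite[Theorem~1.3]{MT} is not necessary.

We turn to the second result of~\cite{MT}, a law of large numbers. Write
\[
H_p\coloneqq\langle\theta(p),T\rangle-c,\qquad H_p^{+k}(x_1,\dots,x_k)\coloneqq H_p(x_1)+\dots+H_p(x_k).
\]

\begin{definition}[{\cite[Definition~1.4]{MT}}]\label{repeat}
An $(h,\tau)$-exponential family $\cM$ is \emph{identically repeatable} if there are positive increasing functions $\alpha_k\in C^\infty(I)$ and functions $b_k,\psi_k\in C^\infty(\cM)$ with $b_k>0$, for $k\in\mathbb{N}$, with the following two properties. The formula
\[
\iota_k(p)\coloneqq(\alpha_k\circ\ell^{-1})\bigl(b_k(p)H_p^{+k}-\psi_k(p)\bigr)
\]
maps $\cM$ bijectively onto a statistical model in $\mathcal{P}_I(\mu^{\otimes k})$, and
\begin{equation}\label{marg}
\int_{\cX^{k'}}\iota_{k+k'}(p)(\bm x,\bm y)\,d\mu^{\otimes k'}(\bm y)=\iota_k(p)(\bm x)\quad\text{for }k'\in\mathbb{N},\ \bm x\in\cX^k.
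\end{equation}
A sequence $(X_k)_{k\in\mathbb{N}}$ is \emph{$(h,\tau)$-dependent and identically distributed according to $p$} if $(X_1,\dots,X_k)$ has density $\iota_k(p)$ for every $k$.
\end{definition}

The convergence
\begin{equation}\label{lln}
\frac1k\sum_{j=1}^kT(X_j)\xrightarrow{k\to\infty}\int_{\cX}T\,\iota_1(p)\,d\mu\quad\text{almost surely}
\end{equation}
is established in \cite[Theorem~1.5]{MT} for the location family of $q$-Gaussian densities, where each $b_k$ is constant. We obtain a criterion that applies to every $(h,\tau)$.

\begin{theorem}\label{thmD}
Let $\cM$ be an identically repeatable $(h,\tau)$-exponential family, and let $(X_k)_{k\in\mathbb{N}}$ be $(h,\tau)$-dependent and identically distributed according to $p\in\cM$. Assume that $\cX$ is connected, $\mu(\cX)=\infty$, and $T,c$ are integrable with respect to $\iota_1(p)\mu$. Then \eqref{lln} holds if and only if the $X_k$ are independent or $(d\log b_k)_p\to0$ as $k\to\infty$.

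Moreover, if the $X_k$ are not independent, then the limit
\[
\gamma\coloneqq\lim_{k\to\infty}\Bigl(\frac{\partial\log b_k}{\partial\theta^i}(p)\Bigr)_{i=1}^n
\]
exists in $\R^n$, and \eqref{lln} holds with $T+\gamma H_p$ in place of $T$.
\end{theorem}

Under these assumptions, therefore, the limit of the sample mean of $T$ is random in at most one direction. The proof also answers, in the negative, a question raised in \cite[Remark~7.10(1)]{MT} (see Remark~\ref{qgauss}).

Section~\ref{pre} collects conventions and known facts, and Section~\ref{seccurv} computes the curvature of $\nabla$. Theorems~\ref{thmA}, \ref{thmB}, \ref{thmC} and~\ref{thmD} are proved in Sections~\ref{secA}, \ref{secB}, \ref{secC} and~\ref{secD}, respectively.

\section{Preliminaries}\label{pre}
\subsection{Notation}
Manifolds are smooth and connected. We write $e_x(p)\coloneqq p(x)$ and $\partial_i\coloneqq\partial/\partial\theta^i$. The bracket $\langle\cdot,\cdot\rangle$ stands both for the Euclidean inner product and for the pairing of $\cE$ with its dual $\cE^*$. We set $\chi\coloneqq1/\ell'$, so that $(\ell^{-1})'=\chi\circ\ell^{-1}$ and $\chi'=-\ell''\chi^2$.

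Any two smooth functions $\tau,\ell$ on $I$ with positive derivatives come from a triple in $\mathcal{G}$, since we can take for $h$ a primitive of $\ell\circ\tau^{-1}$. In examples we often specify only $\tau$ and $\ell$.

\subsection{Deformed exponential family}
Statistical models are understood as in \cite[Definition~2.3]{MT}. The only part of that definition which enters our computations is that $x\mapsto V_p(We_x)$ is integrable with integral $0$ for all vector fields $V,W$. The existence of a global representation~\eqref{family} is \cite[Proposition~4.5]{MT}.

The functions $\one,T_1,\dots,T_n$ are linearly independent. Indeed, if $\langle a,T\rangle$ were constant for some $a\neq0$, then moving $\theta$ in the direction $a$ would change $\ell(p)$ only by constants. The normalization would then force $p$ to stay fixed.

Conversely, let $\cX$ be compact and let $T,c$ be continuous with $\one,T_1,\dots,T_n$ linearly independent. If $\langle\theta_0,T\rangle-c-\psi_0$ takes values in $\ell(I)$ and defines a probability density, then the implicit function theorem determines $\psi$ near $\theta_0$. The resulting densities form an $(h,\tau)$-exponential family by \cite[Lemma~4.6]{MT}. Over a finite set, this applies to a small neighborhood of any point of $\mathcal{P}_I(\mu)$, with $\cE=\R^{\cX}$.

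Define a map $u\colon\cM\to\cE$ and a symmetric tensor field $B$ by
\[
u(p)\coloneqq\ell(p)+c=\langle\theta(p),T\rangle-\psi(p)\one,\qquad B(\partial_i,\partial_j)\coloneqq\partial_i\partial_j\psi .
\]
Then
\begin{equation}\label{du}
\partial_iu=T_i-(\partial_i\psi)\one,\qquad\partial_i\partial_ju=-B(\partial_i,\partial_j)\one .
\end{equation}
Hence $du(T_p\cM)$ is a hyperplane of $\cE$ that does not contain $\one$. For $V=\sum a^i\partial_i$ with constant coefficients, the vanishing of the integral of $V(Ve_x)$ reads
\begin{equation}\label{Bformula}
\int_{\cX}\bigl[\chi(p)\chi'(p)(Vu)^2-\chi(p)B(V,V)\bigr]d\mu=0 .
\end{equation}

\begin{lemma}[{cf.\ \cite[Corollary~4.7]{MT}}]\label{definite}
If $\ell''$ has no zeros, then $B$ is definite at every point. If $\ell$ is affine, then $B=0$.
\end{lemma}
\begin{proof}
In the first case $\chi\chi'$ has a fixed strict sign. Thus $B(V,V)=0$ and \eqref{Bformula} imply $Vu=0$, that is, $V=0$. In the second case $\chi'=0$, and \eqref{Bformula} gives $B(V,V)=0$.
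\end{proof}

\subsection{Laplace transform}
The following theorem of Bernstein and Widder is used in Section~\ref{secD}.

\begin{proposition}[\cite{Widder}]\label{widder}
Let $J$ be an open interval and $F$ a continuous function on $J+J$. If the kernel $(s,t)\mapsto F(s+t)$ is positive semidefinite on $J$, then $F(s)=\int_\R e^{\beta s}d\sigma(\beta)$ on $J+J$ for a Borel measure $\sigma$ on $\R$.
\end{proposition}

We also use two standard facts. A measure is determined by its Laplace transform on any nonempty open set where the transform is finite. On such a set the transform is smooth and can be differentiated under the integral sign.

\section{Curvature}\label{seccurv}
In this section and the next, $(h,\tau,I)\in\mathcal{G}$ and $n\geq1$ are arbitrary, and $\cM$ is an $n$-dimensional $(h,\tau)$-exponential family subject to the following condition.

\begin{condition}\label{reg}
The functions $\II_{s^\star}$ and $\II_{v\tau}$, for $v\in\cE$, are finite and smooth on $\cM$, and their first derivatives are obtained by differentiating under the integral sign.
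\end{condition}

This is automatic when $\cX$ is compact. It also follows from the regularity assumed in \cite[Theorem~5.5(2)]{MT}, by the identity $\II_{T_i\tau}=-\partial_i\II_{s^\star}+(\partial_i\psi)\II_\tau$.

Set $K\coloneqq-\II_{s^\star}$ and define $\eta\colon\cM\to\cE^*$ by $\langle v,\eta(p)\rangle\coloneqq\II_{v\tau}(p)$. We have $(s^\star)'=-\tau\ell'$, and the integrand of $D_{h,\tau}(p,p')$ equals $s^\star(p)-s^\star(p')+(\ell(p)-\ell(p'))\tau(p)$. Therefore
\begin{equation}\label{D}
dK=\langle du,\eta\rangle,\qquad D_{h,\tau}(p,p')=K(p')-K(p)+\langle u(p)-u(p'),\eta(p)\rangle .
\end{equation}
In particular $D_{h,\tau}$ is smooth, and \eqref{met} becomes
\begin{equation}\label{gnabla}
\begin{split}
g(V,W)&=\langle Vu,W\eta\rangle=\int_{\cX}(Ve_x)(We_x)\,\ell'(p(x))\tau'(p(x))\,d\mu(x),\\
g(\nabla_ZV,W)&=\langle ZVu,W\eta\rangle .
\end{split}
\end{equation}
Thus $g$ is positive definite and $\nabla$ is torsion-free. Let $Y$ be the gradient of $\II_\tau$ with respect to $g$, and define
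\[
SV\coloneqq\nabla_VY,\qquad\nu\coloneqq\one-Yu\colon\cM\to\cE .
\]

\begin{lemma}\label{normal}
For each $p\in\cM$, the annihilator of $d\eta(T_p\cM)$ is the line spanned by $\nu(p)$. Moreover,
\begin{equation}\label{GW}
\nabla_{\partial_i}\partial_j=-B(\partial_i,\partial_j)Y,\qquad V\nu=-(SV)u+B(V,Y)\nu .
\end{equation}
\end{lemma}
\begin{proof}
Since $g$ is definite, $d\eta$ is injective and the annihilator is a line. We have $\nu\neq0$ because $\one\notin du(T_p\cM)$, and
\[
\langle\nu,W\eta\rangle=W\II_\tau-g(Y,W)=0 .
\]
By \eqref{du} and \eqref{gnabla}, $g(\nabla_{\partial_i}\partial_j,W)=-B(\partial_i,\partial_j)W\II_\tau$, which is the first formula in~\eqref{GW}. Writing $Y=\sum Y^j\partial_j$, we get $S\partial_i=\sum(\partial_iY^j)\partial_j-B(\partial_i,Y)Y$. Hence
\[
\partial_i(Yu)=\sum_j(\partial_iY^j)\partial_ju-B(\partial_i,Y)\one=(S\partial_i)u-B(\partial_i,Y)\nu ,
\]
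which gives the second formula.
\end{proof}

\begin{proposition}\label{curv}
The curvature tensor of $\nabla$ is
\begin{equation}\label{gauss}
R(V,W)Z=B(V,Z)SW-B(W,Z)SV .
\end{equation}
The pair $(g,\nabla)$ is a Hessian structure if and only if one of the following holds at each point of $\cM$:
\begin{itemize}
\item $B=0$;
\item $S=0$;
\item $B$ has rank one and $S$ vanishes on its kernel.
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{GW},
\[
\nabla_{\partial_i}\nabla_{\partial_j}\partial_k=-(\partial_i\partial_j\partial_k\psi)Y-B(\partial_j,\partial_k)S\partial_i .
\]
Antisymmetrizing in $i,j$ proves \eqref{gauss}. So $R$ vanishes at a point if and only if $a(V)SW=a(W)SV$ for all $V,W$ and every covector $a$ of the form $B(\cdot,Z)$. For $a\neq0$, this identity is equivalent to the vanishing of $S$ on $\ker a$. If $B$ has rank at least two, these kernels span the tangent space. Hence the three alternatives describe exactly the points where $R=0$.

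It remains to see that flatness implies the Hessian property. From \eqref{gnabla},
\[
(\nabla_Zg)(V,W)=\langle Vu,ZW\eta\rangle-g(V,\nabla_ZW),
\]
and this is symmetric in $Z,W$ because $\nabla$ is torsion-free. In local affine coordinates $\xi$, the derivatives $\partial g_{ij}/\partial\xi^k$ are therefore symmetric in all indices. Two applications of the Poincar\'e lemma give a local potential.
\end{proof}

\begin{remark}
The first formula in \eqref{GW} appears in the proof of \cite[Theorem~5.5]{MT}. For compact $\cX$, the map $u$ realizes $\cM$ as a hypersurface in a dually flat space of unnormalized densities. From this point of view, \eqref{gauss} is the Gauss equation for statistical submanifolds (see \cite{Vos,Furuhata}). Condition~(ii) of Theorem~\ref{thmA} says that the hypersurface is autoparallel for the dual connection, and it is classical that autoparallel submanifolds of a dually flat space are dually flat~\cite{AN}. We have argued intrinsically because the ambient space need not exist when $\cX$ is not compact.
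\end{remark}

\section{Proof of Theorem~\ref{thmA}}\label{secA}
We derive Theorem~\ref{thmA} from a more general statement.

\begin{theorem}\label{general}
Let $\cM$ be an $(h,\tau)$-exponential family satisfying Condition~\textup{\ref{reg}}.
\begin{enumerate}
\item\label{g1} Suppose that $\II_{f\tau}$ is constant for some $f\in\cE\setminus\{0\}$. Then $f$ is unique up to a scalar, $\xi$ in \eqref{xi} is a global coordinate system, and \eqref{breg} holds with $\Psi=-\II_{s^\star}+\varphi\II_{f\tau}$.
\item\label{g2} $D_{h,\tau}$ is of Bregman type on $\cM$ if and only if such an $f$ exists or $B=0$ on $\cM$.
\item\label{g3} If $(g,\nabla)$ is a Hessian structure and $B$ has rank at least two on a dense subset of $\cM$, then such an $f$ exists.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with Claim~\eqref{g1}. Since $f$ annihilates $d\eta$, its uniqueness follows from Lemma~\ref{normal}. Put $C\coloneqq\II_{f\tau}$, $\zeta_i\coloneqq\II_{f_i\tau}$ and $\Psi\coloneqq K+C\varphi$. Substituting $u=\sum\xi^if_i-\varphi f$ into \eqref{D} and \eqref{gnabla}, we find
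\begin{gather*}
d\Psi=\sum_i\zeta_i\,d\xi^i,\qquad g=\sum_id\xi^i\otimes d\zeta_i,\\
D_{h,\tau}(p,p')=\Psi(p')-\Psi(p)+\langle\xi(p)-\xi(p'),\zeta(p)\rangle .
\end{gather*}
The formula for $g$ shows that $\xi$ is a local diffeomorphism. If $\xi(p)=\xi(p')$, then $D_{h,\tau}(p,p')+D_{h,\tau}(p',p)=0$, so $p=p'$. Thus $\xi$ is a global coordinate system, $\zeta_i=\partial\Psi/\partial\xi^i$, and \eqref{breg} holds.

Next we prove Claim~\eqref{g2}. If $B=0$, then $u$ is affine in $\theta$, and \eqref{D} is \eqref{breg} with $\xi=\theta$ and $\Psi=K$. Together with Claim~\eqref{g1}, this proves sufficiency.

Conversely, assume \eqref{breg} and put $\zeta_i\coloneqq\partial\Psi/\partial\xi^i$. Differentiating \eqref{breg} and \eqref{D} once in each variable gives
\[
\langle Wu,V\eta\rangle=\sum_{i=1}^n(W\xi^i)(V\zeta_i)\quad\text{for }p,p'\in\cM,\ V\in T_p\cM,\ W\in T_{p'}\cM .
\]
Suppose that the vectors $Wu$ span $\cE$ and the vectors $V\eta$ span $\cE^*$, where the base points are allowed to vary. Choosing a basis from each collection turns the left-hand side into an invertible matrix of size $n+1$, while the right-hand side has rank at most $n$. Hence one of the two collections lies in a hyperplane. If the $V\eta$ do, then some $f\neq0$ annihilates all of them and $\II_{f\tau}$ is constant. If the $Wu$ do, then $du(T_p\cM)$ is independent of $p$. This hyperplane contains the constant function $\partial_iu|_p-\partial_iu|_{p'}$ but not $\one$. Therefore each $\partial_i\psi$ is constant and $B=0$.

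Finally, under the assumptions of Claim~\eqref{g3}, Proposition~\ref{curv} gives $S=0$ on a dense set, hence everywhere. Then \eqref{GW} reads $V\nu=B(V,Y)\nu$, so the line spanned by $\nu$ is constant on the connected manifold $\cM$. A generator $f$ of this line satisfies $d\II_{f\tau}=\langle f,d\eta\rangle=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}]
Condition~\ref{reg} holds by compactness, and $B$ has rank $n\geq2$ by Lemma~\ref{definite}. So (i) implies (ii) by Theorem~\ref{general}\eqref{g3}. By Theorem~\ref{general}\eqref{g1}, (ii) implies (iii) and the final assertions. That (iii) implies (i) was noted after~\eqref{breg}.
\end{proof}

We can now identify the triples for which every family is Hessian.

\begin{corollary}
For $(h,\tau,I)\in\mathcal{G}$, the pair $(g,\nabla)$ is a Hessian structure on every $(h,\tau)$-exponential family over every compact space if and only if $\tau$ or $\ell$ is affine.
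\end{corollary}
\begin{proof}
If $\tau$ is affine, then $\II_\tau$ is constant. If $\ell$ is affine, then $B=0$. In both cases Theorem~\ref{general}\eqref{g2} applies.

Otherwise, take $s,t\in I$ with $\ell''(s)\neq0$ and $\tau''(t)\neq0$. Give each point of $\cX=\{1,\dots,6\}$ the mass $(3s+3t)^{-1}$, and let $\cM$ be a small neighborhood of $p_0=(s,s,s,t,t,t)$ in $\mathcal{P}_I(\mu)$. By \eqref{Bformula}, $B$ is definite at $p_0$ on the plane of tangent vectors which move only the first three coordinates. After shrinking $\cM$, the rank of $B$ is at least two everywhere.

If $(g,\nabla)$ were Hessian, there would be $f\neq0$ with $d\II_{f\tau}=0$. This means that, for each $p\in\cM$, the number $f(x)\tau'(p(x))$ is independent of $x$. In particular $f$ has no zeros. Moving mass between the points $4$ and $5$ while fixing $p(6)$ shows that $\tau'$ is constant near $t$, a contradiction.
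\end{proof}

\begin{remark}
The assumption on $\ell''$ cannot be omitted from Theorem~\ref{thmA}. Let $h(r)=r^2/2$, and choose $\tau$ on $(0,\infty)$ with $\tau'>0$ and $\tau(t)=(t-1/3)^3$ for $|t-1/3|>1/20$. Let $\cM$ be a small neighborhood of $(1/2,1/4,1/4)$ in the simplex on three points with the counting measure. The map $p\mapsto\tau(p)=\ell(p)$ identifies $\cM$ with a piece of a cone in Euclidean $\R^3$, and $(g,\nabla)$ with the induced metric and its Levi-Civita connection. A cone is flat, so (i) holds.

This piece lies in no plane, since $f(x)(p(x)-1/3)^2$ can be independent of $x$ for all $p\in\cM$ only if $f=0$. Hence (ii) fails and $B\not\equiv0$. By Theorem~\ref{general}\eqref{g2}, (iii) fails as well.
\end{remark}

\section{Proof of Theorem~\ref{thmB}}\label{secB}
Throughout this section the assumptions of Theorem~\ref{thmB} are in force. Write $\mu_x\coloneqq\mu(\{x\})$. Let $E\colon\R\to(0,\infty]$ be $\ell^{-1}$, extended by $\infty$ outside $\ell((0,\infty))$. It is continuous and nondecreasing, with limit $0$ at $-\infty$ and limit $\infty$ at $\infty$.

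Let $\Pi$ be the convex hull of $T(\cX)$, which is an $n$-dimensional polytope. We regard the elements of $\cE$ also as affine functions on $\Pi$. For a nonempty face $F$ of $\Pi$, set $\cX_F\coloneqq T^{-1}(F)$. For each $\theta\in\R^n$ there is a unique number $\psi_F(\theta)$ such that
\[
p^F_\theta\coloneqq
\begin{cases}
E(\langle\theta,T\rangle-c-\psi_F(\theta))&\text{on }\cX_F,\\
0&\text{on }\cX\setminus\cX_F
\end{cases}
\]
has total mass one. By the implicit function theorem, $\psi_F$ is real analytic on $\R^n$. The family $\cM$ is an open part of $\{p^\Pi_\theta\mid\theta\in\R^n\}$.

We shall carry the identity $\II_{f\tau}=\text{const}$ to the vertices and edges of $\Pi$. Attaching one family to each face is the classical way of completing an exponential family (see~\cite{BN}).

\begin{lemma}\label{rank}
The tensor $B$ is nondegenerate on a dense subset of $\cM$.
\end{lemma}
\begin{proof}
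From $p^\Pi_\theta(x)\leq1/\mu_x$ we get $\psi_\Pi(\theta)\geq\max_x\langle\theta,T(x)\rangle-C_0$ for a constant $C_0$. For $y$ in the interior of $\Pi$, the function $\psi_\Pi(\theta)-\langle\theta,y\rangle$ thus tends to $\infty$ as $|\theta|\to\infty$ and attains its minimum. So the image of the gradient of $\psi_\Pi$ contains an open set. By Sard's theorem, the analytic function $\det(\partial_i\partial_j\psi_\Pi)$ is not identically zero, and its zero set is nowhere dense.
\end{proof}

\begin{lemma}\label{face}
Let $F\subsetneq G$ be nonempty faces of $\Pi$ and $\theta\in\R^n$. There are members $q_s$ of $\{p^G_{\theta'}\mid\theta'\in\R^n\}$ and numbers $t_s>\psi_F(\theta)$, for $s>0$, such that
\[
q_s=E(\langle\theta,T\rangle-c-t_s)\quad\text{on }\cX_F,
\]
and $t_s\to\psi_F(\theta)$, $q_s\to p^F_\theta$ as $s\to\infty$.
\end{lemma}
\begin{proof}
Choose $v=a_0\one+\langle a,T\rangle$ that vanishes on $\cX_F$ and is positive elsewhere, and put $q_s\coloneqq p^G_{\theta-sa}$. On $\cX_G$ we have $q_s=E(\langle\theta,T\rangle-c-sv-t_s)$ for some $t_s$. Since $q_s$ gives $\cX_F$ mass less than one, $t_s>\psi_F(\theta)$. Consequently $q_s\to0$ on $\cX_G\setminus\cX_F$. The mass of $\cX_F$ then tends to one, which implies $t_s\to\psi_F(\theta)$.
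\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
If $\tau$ is affine, then $\II_\tau$ is constant and $(g,\nabla)$ is Hessian. Conversely, assume that $(g,\nabla)$ is Hessian. By Lemma~\ref{rank}, Theorem~\ref{general}\eqref{g3} and analytic continuation, there are $f\in\cE\setminus\{0\}$ and $C\in\R$ with
\begin{equation}\label{const}
\sum_{x\in\cX}\mu_xf(x)\tau(p^\Pi_\theta(x))=C\quad\text{for all }\theta\in\R^n .
\end{equation}

\emph{Step 1: we may assume $f>0$ and $\tau(0+)=0$.}
Suppose that $f$ takes both signs. Choose $t$ so large that $E(-c-t)$ has mass less than one. The mass of $E(sf-c-t)$ tends to $\infty$ as $s\to\pm\infty$, so it equals one at some $s_-<0$ and some $s_+>0$. Both of these densities are of the form $p^\Pi_\theta$. However,
\[
s\mapsto\sum_x\mu_xf(x)\tau\bigl(E(sf(x)-c(x)-t)\bigr)
\]
is strictly increasing on $[s_-,s_+]$, contrary to \eqref{const}. So we may assume $f\geq0$.

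Take $x_0$ with $f(x_0)>0$, and apply Lemma~\ref{face} to $G=\Pi$ and a vertex $F$ other than $T(x_0)$. Then $q_s(x_0)\to0$. All terms in \eqref{const} are bounded above, so $\tau(0+)>-\infty$. After adding a constant to $\tau$ in \eqref{const} and changing $C$, we may assume $\tau(0+)=0$, and we set $\tau(0)\coloneqq0$. Now $C>0$, and Lemma~\ref{face} gives
\begin{equation}\label{constF}
\sum_{x\in\cX_F}\mu_xf(x)\tau(p^F_\theta(x))=C\quad\text{for every nonempty face $F$ and }\theta\in\R^n .
\end{equation}
Taking for $F$ a vertex, we see that $f$ is positive at every vertex, hence on $\Pi$.

\emph{Step 2: comparison of two faces.}
Since $\tau'$ is monotone near $0$, the limit
\[
L\coloneqq\tau'(0+)=\lim_{t\downarrow0}\frac{\tau(t)}t\in[0,\infty]
\]
exists. Let $F\subsetneq G$ and $q_s$ be as in Lemma~\ref{face}. By \eqref{constF} for $F$ and $G$, and by the normalization of $q_s$ and $p_\theta^F$,
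\[
\frac{\sum_{\cX_G\setminus\cX_F}\mu_xf\,\tau(q_s)}{\sum_{\cX_G\setminus\cX_F}\mu_xq_s}
=\frac{\sum_{\cX_F}\mu_xf\,\bigl(\tau(p^F_\theta)-\tau(q_s)\bigr)}{\sum_{\cX_F}\mu_x(p^F_\theta-q_s)} .
\]
Divide the numerator and the denominator on the right by $t_s-\psi_F(\theta)$. As $s\to\infty$, the quotient converges to
\begin{equation}\label{kappa}
\kappa_F(\theta)\coloneqq\frac{\sum_{\cX_F}\mu_xf\,\tau'(p^F_\theta)\chi(p^F_\theta)}{\sum_{\cX_F}\mu_x\chi(p^F_\theta)}\in(0,\infty).
\end{equation}
The left-hand side is a weighted mean of the numbers $f(x)\tau(q_s(x))/q_s(x)$, which tend to $f(x)L$. It follows that $0<L<\infty$ and
\begin{equation}\label{between}
\min_{\cX_G\setminus\cX_F}f\leq\frac{\kappa_F(\theta)}L\leq\max_{\cX_G\setminus\cX_F}f .
\end{equation}

\emph{Step 3: $f$ is constant.}
Let $F=\{w\}$ be a vertex and $G$ an edge containing it. The numbers $f(x)-f(w)$, for $x\in\cX_G\setminus\cX_F$, are all positive, all zero or all negative. By \eqref{between}, their common sign is that of $\kappa_F(0)/L-f(w)$, which does not depend on $G$. The edges at $w$ generate a cone containing $\Pi-w$. Hence either $f$ is constant, or $w$ is the unique minimizer or the unique maximizer of $f$ on $\Pi$. Since $n\geq2$, there are at least three vertices. So $f$ is constant, and we normalize it to $f=\one$.

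\emph{Step 4: $\tau$ is affine.}
Let $F$ be an edge. It is a proper face because $n\geq2$, so \eqref{between} with $G=\Pi$ gives $\kappa_F\equiv L$. Setting
\[
\omega_\theta(x)\coloneqq\mu_x\bigl(\tau'(p^F_\theta(x))-L\bigr)\chi(p^F_\theta(x))\quad\text{for }x\in\cX_F,
\]
we obtain $\sum\omega_\theta=0$ from \eqref{kappa}. Differentiating the identity
\[
\sum_{\cX_F}\mu_x\bigl(\tau(p^F_\theta)-Lp^F_\theta\bigr)=C-L
\]
gives $\sum\omega_\theta\,(T_i-\partial_i\psi_F)=0$. Therefore $\sum\omega_\theta v=0$ for all $v\in\cE$ and $\theta\in\R^n$.

Let $w$ be an endpoint of $F$, and choose $v\in\cE$ that vanishes at $w$ and is positive on $F\setminus\{w\}$. By Lemma~\ref{face}, there is $\theta$ with $p^F_\theta<\delta$ on $\cX_F\setminus\cX_{\{w\}}$. On $(0,\delta)$ the function $\tau'-L$ is monotone and tends to $0$ at $0$, so it does not change sign. Thus every term of $\sum\omega_\theta v$ vanishes, and $\tau'(t_0)=L$ for some $t_0\in(0,\delta)$. Monotonicity yields $\tau'=L$ on $(0,t_0)$, and analyticity extends this to $(0,\infty)$.
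\end{proof}

\begin{remark}\label{sharp}
In each example below, $\cX$ is finite, $n\geq2$, $\tau$ is not affine, and only one of the three assumptions on $(h,\tau)$ fails. The structure is nevertheless Hessian by Theorem~\ref{general}\eqref{g1}.
\begin{enumerate}
\item \emph{Analyticity.} Let $\ell=\log$, and let $\tau'>0$ be smooth, constant near $0$, equal to $2$ near $1/4$ and equal to $1$ near $1/2$. On a small neighborhood of $(1/2,1/4,1/4)$ in the simplex, $\II_{f\tau}$ is constant for $f=(2,1,1)$. Note that $\II_\tau$ is not constant there.

\item \emph{Monotonicity of $\tau'$ near $0$.} Let $\ell=\log$ and $\tau(t)=t(2+\sin\log t)$. Take $\cX=\cX_0\times\{0,1\}$, $\mu_{(x,j)}=e^{j\pi}$, $c(x,j)=j\pi$, and let $T$ depend only on $x\in\cX_0$. Then $p(x,1)=e^{-\pi}p(x,0)$. The sine terms cancel in pairs, and $\II_\tau\equiv2$.

\item \emph{The condition $\ell(0+)=-\infty$.} Let $\ell(t)=\sqrt t$ and $\tau(t)=t^2$. Take five points of mass $3/50$ on which $c=0$ and $T$ runs through the vertices of a regular pentagon inscribed in the unit circle. Add two points of mass $7/20$ on which $T=0$ and $c=\pm\sqrt{4/7}$. Near $(\theta,\psi)=(0,-\sqrt{3/5})$, the function $\sqrt p=\langle\theta,T\rangle-c-\psi$ is positive. With $y\coloneqq3|\theta|^2/20$, the normalization reads $\psi^2+y=3/5$, and
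\[
\II_\tau=(\psi^2+y)(\psi^2+5y)+\frac{12}5\psi^2+\frac8{35}=\frac{71}{35}.
\]
\end{enumerate}
\end{remark}

\section{Proof of Theorem~\ref{thmC}}\label{secC}
For rational $\lambda$, we use a discrete measure that is comparable to its own rescaled convolution powers. Fix an integer $r\geq2$ and put $Q\coloneqq\mathbb{Z}[1/r]\cap[0,1]$. For $y\in\mathbb{Z}[1/r]$, let $l(y)$ be the least integer $j\geq0$ with $r^jy\in\mathbb{Z}$. Define $w(y)\coloneqq(2r)^{-l(y)}$ on $Q$ and $w\coloneqq0$ elsewhere. At most $r^j+1$ points of $Q$ satisfy $l=j$, so $\|w\|\coloneqq\sum_yw(y)$ is finite.

\begin{lemma}\label{conv}
Let $k$ be a positive divisor of $r$. The convolution power $w^{*k}$ vanishes outside $kQ$, and
\[
w(x)\leq w^{*k}(kx)\leq2rk\|w\|^{k-1}w(x)\quad\text{for }x\in Q .
\]
\end{lemma}
\begin{proof}
Since $k$ is invertible in $\mathbb{Z}[1/r]$, we have $kQ=\mathbb{Z}[1/r]\cap[0,k]$, which gives the first assertion. For $x\in Q$ we also have $l(x)-1\leq l(kx)\leq l(x)$.

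The number $kx$ is a sum of $k-1$ elements of $\{0,1\}$ and one element $y\in Q$ with $l(y)=l(kx)$. This proves the lower bound. If $kx=y_1+\dots+y_k$ with $y_i\in Q$, then $l(y_i)\geq l(kx)$ for some $i$, whence $w(y_i)\leq2rw(x)$. Summing over $i$ and over the other $k-1$ variables proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmC}]
For an exponential family over a compact space and $f\in\cE$, set
\[
Z(\theta)\coloneqq\int_{\cX}e^{\langle\theta,T\rangle-c}d\mu,\qquad
Z_f(\theta)\coloneqq\int_{\cX}fe^{\lambda(\langle\theta,T\rangle-c)}d\mu .
\]
Then $\II_{f\tau_\lambda}=Z_f/Z^\lambda$. By Theorem~\ref{thmA} and analytic continuation, the structure is Hessian if and only if
\begin{equation}\label{power}
Z_f=CZ^\lambda\quad\text{on }\R^n
\end{equation}
for some $f\in\cE\setminus\{0\}$ and $C\in\R$.

Assume \eqref{power}, and write $f=a_0\one+\langle a,T\rangle$. Applying $a_0+\lambda^{-1}\sum a_i\partial_i$ to $Z_f$ gives $\int f^2e^{\lambda(\langle\theta,T\rangle-c)}d\mu>0$. Hence $C\neq0$. Restrict $Z$ and $Z_f$ to the first coordinate axis. They extend to entire functions of exponential type. Since $T_1$ is not constant, $\log Z$ is strictly convex on $\R$. By Hadamard's factorization theorem, $Z$ must therefore have a complex zero $z_0$. The identity $Z_f'/Z_f=\lambda Z'/Z$ holds on $\R$, hence between meromorphic functions on $\mathbb{C}$. The residues of $Z_f'/Z_f$ and $Z'/Z$ at $z_0$ are integers and the second one is positive. Thus $\lambda$ is rational.

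Conversely, let $\lambda=a/b\neq1$ with $a,b\in\mathbb{N}$, and take $r\coloneqq ab$. For $x\in Q^n$ and $k\in\{a,b\}$, put
\begin{gather*}
w_k(x)\coloneqq\prod_{i=1}^nw^{*k}(kx_i),\qquad f(x)\coloneqq1+x_1,\\
c(x)\coloneqq\frac1{1-\lambda}\log\frac{w_a(x)}{f(x)w_b(x)},\qquad\mu_x\coloneqq e^{c(x)}w_b(x).
\end{gather*}
By Lemma~\ref{conv}, $c$ is bounded and $\sum\mu_x<\infty$. Let $\cX$ be the closure of the graph of $c$ in $\R^{n+1}$, and let $\mu$ give the mass $\mu_x$ to the point $(x,c(x))$. Then $\cX$ is compact and $\mu$ is a Radon measure with full support. Let $T$ consist of the first $n$ coordinates. The last coordinate extends $c$ continuously to $\cX$, and $f=\one+T_1\in\cE$.

By construction, $\mu_xe^{-c(x)}=w_b(x)$ and $f(x)\mu_xe^{-\lambda c(x)}=w_a(x)$. With $\Phi(s)\coloneqq\sum_yw(y)e^{sy}$, we obtain
\[
Z(\theta)=\prod_{i=1}^n\Phi(\theta^i/b)^b,\qquad
Z_f(\theta)=\prod_{i=1}^n\Phi(\lambda\theta^i/a)^a=Z(\theta)^\lambda .
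\]
So \eqref{power} holds. Since $f$ is not a multiple of $\one$, the uniqueness in Theorem~\ref{thmA} shows that $\II_{\tau_\lambda}$ is not constant.
\end{proof}

\begin{remark}
Theorem~\ref{general} also applies to Gaussian densities. Let $\lambda\neq1$.
\begin{enumerate}
\item For the family $N(v,\sigma^2)$ on $\R$ and $f=a_0+a_1x+a_2x^2$, the function $\II_{f\tau_\lambda}$ is a positive constant times
\[
\sigma^{1-\lambda}\bigl(a_0+a_1v+a_2(v^2+\sigma^2/\lambda)\bigr).
\]
It is constant only for $f=0$, so the structure is never Hessian.
\item For the family $N(0,\sigma^2)\otimes N(v,1)$ on $\R^2$ and $f=a_0+a_1x_1^2+a_2x_2$, the corresponding expression is $\sigma^{1-\lambda}(a_0+a_1\sigma^2/\lambda+a_2v)$. The structure is Hessian exactly when $\lambda=3$. In that case $f=x_1^2$, while $\II_{\tau_3}$ is proportional to $\sigma^{-2}$.
\end{enumerate}
\end{remark}

\section{Proof of Theorem~\ref{thmD}}\label{secD}
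In this section $\cM$ is identically repeatable, $\cX$ is connected and $\mu(\cX)=\infty$. Condition~\ref{reg} is not needed. No density in $\cM$ is constant, so $H_p(\cX)$ is a nondegenerate interval for each $p\in\cM$. Put
\[
A_k\coloneqq\alpha_k\circ\ell^{-1},\qquad Z_p(\beta)\coloneqq\int_{\cX}e^{\beta H_p}d\mu,\qquad\rho_{p,\beta}\coloneqq\frac{e^{\beta H_p}}{Z_p(\beta)}\quad\text{if }Z_p(\beta)<\infty .
\]
By H\"older's inequality, $\{Z_p<\infty\}$ is an interval. It does not contain $0$.

We first represent $\iota_k(p)$ as a mixture of product densities. Results of this type, and the use of positive definiteness in their proofs, are well known; see Ressel~\cite{Ressel} and also Diaconis--Freedman~\cite{DF}. We include a proof for the present setting.

\begin{lemma}\label{mixture}
For each $p\in\cM$, there is a probability measure $m_p$ on $\{Z_p<\infty\}$ such that
\begin{equation}\label{laplace}
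A_k\bigl(b_k(p)s-\psi_k(p)\bigr)=\int e^{\beta s}Z_p(\beta)^{-k}dm_p(\beta)
\end{equation}
for $k\in\mathbb{N}$ and $s\in H_p^{+k}(\cX^k)$. Equivalently, $\iota_k(p)=\int\rho_{p,\beta}^{\otimes k}\,dm_p(\beta)$.
\end{lemma}
\begin{proof}
Denote the left-hand side of \eqref{laplace} by $F_k(s)$. Let $J_k$ be the interior of the interval $H_p^{+k}(\cX^k)$, so that $J_{2k}=J_k+J_k$. Let $\pi_k$ be the image of $\mu^{\otimes k}$ under $H_p^{+k}$. This measure charges every open subinterval of $J_k$. It is locally finite on $J_k$, because $F_k$ is positive and continuous and $F_k\pi_k$ is a probability measure.

Take $Nk$ variables with density $\iota_{Nk}(p)$, and let $S_1,\dots,S_N$ be the values of $H_p^{+k}$ on consecutive blocks of length $k$. For a bounded Borel function $\phi$, symmetry gives
\[
0\leq\mathbb{E}\Bigl[\Bigl(\sum_{i=1}^N\phi(S_i)\Bigr)^2\Bigr]
=N\,\mathbb{E}[\phi(S_1)^2]+N(N-1)\,\mathbb{E}[\phi(S_1)\phi(S_2)] .
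\]
By \eqref{marg}, the two expectations on the right do not depend on $N$. Letting $N\to\infty$, we obtain
\[
\iint\phi(s)\phi(t)F_{2k}(s+t)\,d\pi_k(s)\,d\pi_k(t)\geq0 .
\]
Choose $\phi=\sum_ia_i\one_{O_i}/\pi_k(O_i)$, where the intervals $O_i$ shrink to given points of $J_k$. In the limit we see that $F_{2k}(s+t)$ is a positive semidefinite kernel on $J_k$. By Proposition~\ref{widder}, $F_{2k}$ is the Laplace transform on $J_{2k}$ of a measure $\sigma_k$. Then \eqref{marg} and Tonelli's theorem yield
\[
F_j(s)=\int e^{\beta s}Z_p(\beta)^{2k-j}d\sigma_k(\beta)\quad\text{for }1\leq j<2k,\ s\in J_j .
\]

The case $j=1$ shows that $Z_p<\infty$ holds $\sigma_k$-a.e. By the uniqueness of Laplace transforms, it also shows that $m_p\coloneqq Z_p^{2k}\sigma_k$ is independent of $k$. This proves \eqref{laplace} on $J_k$ for every $k$. The identity extends to any endpoint of $J_k$ in $H_p^{+k}(\cX^k)$ by the continuity of $F_k$ and monotone convergence, applied separately on $\{\beta>0\}$ and $\{\beta<0\}$. Integrating the case $k=1$ over $\cX$ shows that $m_p$ has mass one.
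\end{proof}

The key point is that $A_k$ does not depend on $p$. For every $k$, this gives a relation between the mixing measures at nearby points. Fix $p\in\cM$, write $m\coloneqq m_p$, and define
\[
r_k(p')\coloneqq\frac{b_k(p')}{b_k(p)},\qquad\delta_k(p')\coloneqq\frac{\psi_k(p')-\psi_k(p)}{b_k(p)} .
\]

\begin{lemma}\label{transport}
For each $k\in\mathbb{N}$ there is an open neighborhood $U_k$ of $p$ with the following property. For $p'\in U_k$, we have $Z_{p'}(r_k(p')\beta)<\infty$ for $m$-a.e.\ $\beta$, and
\begin{equation}\label{relation}
\int\phi\,dm_{p'}=\int\phi(r_k(p')\beta)\Bigl(\frac{Z_{p'}(r_k(p')\beta)}{Z_p(\beta)}\Bigr)^ke^{-\beta\delta_k(p')}dm(\beta)
\end{equation}
for every bounded Borel function $\phi$.
\end{lemma}
\begin{proof}
Evaluate $b_k(p')H_{p'}^{+k}-\psi_k(p')$ at two points where $H_p^{+k}$ takes different values. By continuity in $p'$, the ranges of these functions contain a common open interval for all $p'$ in some $U_k$. On this interval, \eqref{laplace} expresses $A_k$ as the Laplace transform of the image of
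\[
e^{\beta\psi_k(p')/b_k(p')}Z_{p'}(\beta)^{-k}dm_{p'}(\beta)
\]
under $\beta\mapsto\beta/b_k(p')$. This image is therefore the same for $p'$ and for $p$. Solving for $m_{p'}$ gives both assertions.
\end{proof}

Assume from now on that $T$ and $c$ are integrable with respect to $\iota_1(p)\mu$. By Lemma~\ref{mixture}, they are integrable with respect to $\rho_{p,\beta}\mu$ for $m$-a.e.\ $\beta$. For such $\beta$, set
\[
\overline T(\beta)\coloneqq\int_{\cX}T\rho_{p,\beta}\,d\mu,\qquad\overline H(\beta)\coloneqq\int_{\cX}H_p\,\rho_{p,\beta}\,d\mu .
\]
The function $\overline H$ is strictly increasing, since for $\beta\neq\beta'$
\[
(\beta'-\beta)\bigl(\overline H(\beta')-\overline H(\beta)\bigr)=\int_{\cX}(\rho_{p,\beta'}-\rho_{p,\beta})\log\frac{\rho_{p,\beta'}}{\rho_{p,\beta}}\,d\mu>0 .
\]
Let $\gamma_k\in\R^n$ have the components $\gamma_{k,i}\coloneqq\partial_i\log b_k|_p=\partial_ir_k|_p$.

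\begin{proposition}\label{line}
If $m$ is not a Dirac measure, then $\gamma_k$ converges to some $\gamma\in\R^n$, and $\overline T+\gamma\overline H$ is constant $m$-a.e.
\end{proposition}
\begin{proof}
Suppose first that, for every $k$, the functions $r_k$ and $r_1$ agree near $p$. Then $\gamma_k=\gamma_1$ for all $k$. For $p'$ near $p$, comparing \eqref{relation} for $k=1$ and $k=2$ gives
\[
\log\frac{Z_{p'}(r_1(p')\beta)}{Z_p(\beta)}=\beta\,(\delta_2-\delta_1)(p')\quad\text{for $m$-a.e.\ }\beta .
\]
The quotient on the left is the mean of $\exp(\beta(r_1(p')H_{p'}-H_p))$ with respect to $\rho_{p,\beta}\mu$. By Jensen's inequality,
\[
\beta\,(\delta_2-\delta_1)(p')\geq\beta\Bigl[r_1(p')\bigl\langle\theta(p')-\theta(p),\overline T(\beta)\bigr\rangle+(r_1(p')-1)\overline H(\beta)\Bigr].
\]
Using a countable dense set of points $p'$ and continuity, we may take the exceptional set of $\beta$ independent of $p'$. Both sides are smooth in $p'$ and vanish at $p$, so their derivatives at $p$ agree. Since $\beta\neq0$, we conclude that
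\[
\overline T_i+\gamma_{1,i}\overline H=\partial_i(\delta_2-\delta_1)|_p\quad\text{$m$-a.e.}
\]

In the remaining case, there are $k$ and $p'\in U_1\cap U_k$ with $r_k(p')\neq r_1(p')$. By \eqref{relation}, the support of $m_{p'}$ equals both $r_k(p')\operatorname{supp}m$ and $r_1(p')\operatorname{supp}m$. Thus $\operatorname{supp}m$ is invariant under a nontrivial dilation.

Let $\Lambda$ be the component of $\R\setminus\{0\}$ that contains $\{Z_p<\infty\}$. Then $\operatorname{supp}m$ accumulates at both ends of $\Lambda$. By Lemma~\ref{transport}, the interval $\{Z_{p'}<\infty\}$ equals $\Lambda$ for every $p'\in U_1$. In other words, the Laplace transform $\int e^{\langle y,T\rangle-\beta c}d\mu$ is finite on the open set of pairs $(y,\beta)=(\beta\theta(p'),\beta)$ with $p'\in U_1$ and $\beta\in\Lambda$. Hence $Z_{p'}(\beta)$ is smooth on $U_1\times\Lambda$.

Fix $i$, and let $k\in\mathbb{N}$ now be arbitrary. For $\phi\in C_c^\infty(\Lambda)$, the integrand on the right of \eqref{relation} is smooth, and it is supported in a fixed compact subset of $\Lambda$ when $p'$ is near $p$. We may therefore differentiate \eqref{relation} at $p$. Define linear functionals on $C_c^\infty(\Lambda)$ by
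\begin{gather*}
\mathcal{K}(\phi)\coloneqq\partial_i\Bigl(\int\phi\,dm_{p'}\Bigr)\Big|_{p'=p},\qquad
\mathcal{D}(\phi)\coloneqq\int\beta\phi'(\beta)\,dm(\beta),\\
[v](\phi)\coloneqq\int\beta v(\beta)\phi(\beta)\,dm(\beta)\quad\text{for }v\in C(\Lambda).
\end{gather*}
None of them depends on $k$, and the derivative of \eqref{relation} reads
\[
\mathcal{K}=\gamma_{k,i}\mathcal{D}+k[\overline T_i]+k\gamma_{k,i}[\overline H]-(\partial_i\delta_k|_p)[1].
\]
Dividing by $k$ and working modulo multiples of $[1]$, we obtain
\[
\gamma_{k,i}\Bigl([\overline H]+\frac1k\mathcal{D}\Bigr)\equiv-[\overline T_i]+\frac1k\mathcal{K}.
\]
These identities lie in one finite-dimensional space. We have $[v]\equiv0$ exactly when $v$ is constant $m$-a.e. Since $\overline H$ is strictly increasing and $m$ is not a Dirac measure, $[\overline H]\not\equiv0$. Letting $k\to\infty$, we see that $\gamma_{k,i}$ converges and that its limit $\gamma^{(i)}$ satisfies $[\overline T_i+\gamma^{(i)}\overline H]\equiv0$. This is the assertion with $\gamma=(\gamma^{(i)})_{i=1}^n$.
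\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmD}]
If the $X_k$ are independent, then \eqref{lln} is Kolmogorov's strong law. Assume that they are not. By Lemma~\ref{mixture}, $m$ is not a Dirac measure, and the law of $(T(X_j),H_p(X_j))_{j\in\mathbb{N}}$ is the $m$-mixture of the laws of i.i.d.\ sequences. Applying the strong law to each of these, we find that
\[
\frac1k\sum_{j=1}^k\bigl(T(X_j),H_p(X_j)\bigr)
\]
converges almost surely, and that the limit has the law of $(\overline T,\overline H)$ under $m$.

By Proposition~\ref{line}, $\gamma$ exists and $\overline T+\gamma\overline H$ is constant $m$-a.e. The constant is the $m$-mean of this function, namely $\int(T+\gamma H_p)\iota_1(p)\,d\mu$. This proves \eqref{lln} for $T+\gamma H_p$. Finally, \eqref{lln} holds for $T$ itself if and only if $\overline T$ is constant $m$-a.e. Since $\overline H$ is not constant $m$-a.e., this is equivalent to $\gamma=0$.
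\end{proof}

\begin{remark}\label{qgauss}
Let $q>1$ with $d(q-1)<2$. The $q$-Gaussian densities on $\R^d$ treated in \cite[Section~7]{MT} have a center $v\in\R^d$ and a positive definite matrix $\Sigma$, and $H_p(x)$ equals $-\langle x-v,\Sigma(x-v)\rangle$ up to an additive constant. For the repetition constructed there, $b_k$ is a constant multiple of $(\det\Sigma)^{-1/d}$, and $\iota_1(p)$ has polynomial tails and finite second moments. The density $\rho_{p,\beta}$ is Gaussian with mean $v$ and covariance $(2\beta\Sigma)^{-1}$, so $m_p$ is not a Dirac measure. Here Lemma~\ref{mixture} is the known representation of $q$-Gaussians as variance mixtures (see~\cite{HJU}).
\begin{enumerate}
\item On the location family, where $\Sigma$ is the identity, each $b_k$ is constant. Theorem~\ref{thmD} then gives the law of large numbers in \cite[Theorem~1.5]{MT}.
\item On the family defined by $\operatorname{tr}\Sigma=d$ with $d\geq2$, the differential of $\log\det\Sigma$ vanishes only where $\Sigma$ is the identity. Thus \eqref{lln} holds for the full statistic exactly at those points.
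\item For the latter family, \cite[Remark~7.10(1)]{MT} leaves open whether \eqref{lln} holds for the functions $x\mapsto x_ix_j$. By Lemma~\ref{mixture}, their sample means converge almost surely to a limit distributed as
\[
v_iv_j+\frac{(\Sigma^{-1})_{ij}}{2\beta},\qquad\text{where $\beta$ has law }m_p .
\]
Hence \eqref{lln} holds if and only if $(\Sigma^{-1})_{ij}=0$. In particular, it always fails for $i=j$.
\end{enumerate}
\end{remark}

\end{document}
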